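# Complementarity Problems for Plates Beyond Pseudo-Monotonicity: A Rigid Support Can Raise the Critical Load by an Arbitrarily Large Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibria of a thin plate on a rigid support solve a nonlinear complementarity problem in Hilbert space. For a clamped plate with a cubic nonlinearity of von Kármán type, the mapping in this problem can be pseudo-monotone only up to the critical load of the unsupported plate. The solution is unique up to the critical load of the supported plate. We show that the ratio of these two loads is unbounded: for a clamped annulus twisted at its edges, it grows like the logarithm of the ratio of the radii. For any clamped Lipschitz plate, if both senses of the load are admitted, the largest ratio over all equilibrium stress fields is comparable to $1+M$, where $M$ is the largest modulus of an annulus in the plate that surrounds a hole. For clamped plates under uniform stress, the ratio is bounded by an absolute constant. If simply supported edges are allowed, it is unbounded even among simply connected plates.

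**Key Words.** Nonlinear complementarity problems, pseudo-monotone mappings, unilateral buckling, critical loads, Hardy inequalities.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary $\gamma$. We regard $\Omega$ as a thin elastic plate, clamped along $\gamma_1\subset\gamma$ and simply supported along the rest of $\gamma$. Put

$$E=\{w\in H^2(\Omega)\mid w=0\text{ on }\gamma,\ \partial w/\partial n=0\text{ on }\gamma_1\},\qquad K=\{w\in E\mid w\ge0\}.$$

Given a Poisson ratio $\nu\in[0,1/2]$, we make $E$ a Hilbert space with the inner product

$$\langle w,z\rangle=\int_\Omega \big[\nu\,\Delta w\,\Delta z+(1-\nu)\,D^2w:D^2z\big]$$

and the norm $\|\cdot\|$. The $L^2$ norm is written $\|\cdot\|_2$. The plate is called *clamped* if $\gamma_1=\gamma$. In that case $E=H_0^2(\Omega)$ and $\|w\|=\|\Delta w\|_2=\|D^2w\|_2$.

An *equilibrium field* is a field $\sigma\in L^2(\Omega)$ of symmetric $2\times2$ matrices with $\operatorname{div}\sigma=0$ in $\Omega$. In-plane forces applied along the edge produce a stress of this kind; we count compression as positive. The formula

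$$\langle Lw,z\rangle=\int_\Omega\sigma\nabla w\cdot\nabla z$$

defines a compact self-adjoint operator $L$ on $E$. When the plate rests on a flat rigid support and the load has intensity $\lambda\ge0$, its equilibria are the solutions of the complementarity problem

$$w\in K,\qquad T_\lambda(w)\in K^*,\qquad \langle w,T_\lambda(w)\rangle=0. \tag{1}$$

Here $K^*$ is the dual cone and $T_\lambda(w)=w-\lambda Lw+C(w)$. The cubic mapping $C$ is specified in Section 4. For this model, see Refs. 1–3.

Cottle and Yao (Ref. 1) carried the theory of pseudo-monotone complementarity problems, begun by Karamardian (Ref. 4), to Hilbert space and applied it to (1). Their Theorem 4.2 gives existence when $T_\lambda$ is pseudo-monotone and satisfies a coercivity condition. Their Theorem 4.3 gives uniqueness when $-L$ and $C$ are monotone. We ask how far uniqueness extends beyond the range of these hypotheses.

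The answer depends on the two *critical loads* defined by

$$\frac1{\Lambda_E}=\sup_{w\in E,\ \|w\|\le1}\langle Lw,w\rangle,\qquad \frac1{\Lambda_K}=\sup_{w\in K,\ \|w\|\le1}\langle Lw,w\rangle .$$

They belong to the unsupported and the supported plate, respectively, and $0<\Lambda_E\le\Lambda_K\le\infty$. We write $\Lambda_E(\sigma)$ and $\Lambda_K(\sigma)$ when the field has to be named. For a clamped plate, pseudo-monotonicity of $T_\lambda$ on $K$ forces $\lambda\le\Lambda_E$, whereas (1) has a unique solution exactly when $\lambda\le\Lambda_K$. Thus $\Lambda_K/\Lambda_E$ measures the room for improvement.

Seide (Ref. 5) found the ratio $4/3$ for a long simply supported strip in compression, and rectangular plates have been studied numerically; see, e.g., Ref. 6. We know of no earlier family of plates for which the ratio is unbounded. Our aim is to give such a family and to identify the geometric quantity responsible.

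Section 2 contains the examples. Section 3 gives upper bounds for clamped plates, including one of matching order when both senses of the load are admitted. Section 4 draws the consequences for problem (1). Throughout, $c$ denotes a positive absolute constant whose value may change from line to line.

## 2. Lower Bounds for the Ratio of the Critical Loads

Let $(r,\theta)$ be polar coordinates about a point $p\notin\overline\Omega$. The *torsion field* with pole $p$ is

$$\sigma_p=-D^2\theta=r^{-2}(e_r\otimes e_\theta+e_\theta\otimes e_r).$$

It is smooth on $\overline\Omega$, and it is an equilibrium field because $\theta$ is locally harmonic. Up to a constant factor, it is the stress that the divergence-free displacement $e_\theta/r$ produces in a homogeneous isotropic plate. On an annulus centered at $p$, it results from uniform tangential forces on the two edges, with opposite torques.

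Put $t=\log r$ and write $w=r\,v(t,\theta)$. In the polar frame,

$$\nabla w=(v+v_t,\ v_\theta),\qquad rD^2w=\begin{pmatrix}v_{tt}+v_t&v_{t\theta}\\ v_{t\theta}&v_{\theta\theta}+v+v_t\end{pmatrix}. \tag{2}$$

The area element is $r^2\,dt\,d\theta$. Hence, for $\sigma=\sigma_p$,

$$\langle Lw,w\rangle=2\iint(v+v_t)\,v_\theta\,dt\,d\theta. \tag{3}$$

**Lemma 2.1.** Let $\Omega$ be a clamped plate, and let $p\notin\overline\Omega$. Then $\Lambda_K(\pm\sigma_p)\ge\sqrt2$.

**Proof.** Extend $w\in E$ by zero, and expand $v=\sum_{m\in\mathbb Z}v_m(t)e^{im\theta}$, so that $v_{-m}=\overline{v_m}$. By (2),

$$r\Delta w=v_{tt}+2v_t+v+v_{\theta\theta}.$$

For real $k$, we have

$$|-k^2+2ik+1-m^2|^2=k^4+2(m^2+1)k^2+(m^2-1)^2.$$

Plancherel's theorem and (3) therefore give

$$\|w\|^2=2\pi\sum_m a_m,\qquad \langle Lw,w\rangle=2\pi\sum_m b_m, \tag{4}$$

where

$$a_m=\int\big[|v_m''|^2+2(m^2+1)|v_m'|^2+(m^2-1)^2|v_m|^2\big]dt,\qquad b_m=2m\operatorname{Im}\int v_m'\overline{v_m}\,dt .$$

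Note that $a_{-m}=a_m$, $b_{-m}=b_m$, and $b_0=0$. For $|m|\ge2$,

$$a_m\ge2\sqrt{2(m^2+1)}\,(m^2-1)\int|v_m||v_m'|\,dt\ge3\sqrt2\,|b_m|. \tag{5}$$

Now suppose that $w\in K$. Then $v\ge0$, and so $|v_1(t)|\le v_0(t)$ for every $t$. Consequently,

$$a_{-1}+a_0+a_1\ge\int\big[v_0^2+8|v_1'|^2\big]dt\ge4\sqrt2\int|v_1||v_1'|\,dt\ge\sqrt2\,|b_{-1}+b_1|.$$

Together with (5), this yields $\sqrt2\,|\langle Lw,w\rangle|\le\|w\|^2$. $\square$

The bound in Lemma 2.1 does not depend on the plate. The next theorem shows that the unsupported plate has no such bound.

**Theorem 2.1.** Let $\Omega$ be the clamped annulus $1<r<e^\ell$ about $p$, and let $\sigma=\sigma_p$ or $\sigma=-\sigma_p$. Then:

(i) $\Lambda_K\ge\sqrt2$ and $\displaystyle \Lambda_E\le\frac{16\pi}{3\ell}+\frac{40\pi^3}{3\ell^3}$ for every $\ell>0$.

(ii) As $\ell\to\infty$, we have $\ell\Lambda_E\to4\pi$, and $\Lambda_K$ tends to a limit $\Lambda_*\in[\sqrt2,3)$. In particular,

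$$\frac{\Lambda_K}{\Lambda_E}\sim\frac{\Lambda_*}{4\pi}\,\ell .$$

**Proof.** The reflection $\theta\mapsto-\theta$ exchanges the two signs, so we may take $\sigma=\sigma_p$.

(i) The first bound is Lemma 2.1. For the second, let $G\in H_0^2(0,1)$ be complex-valued with $\operatorname{Im}\int_0^1G'\overline G>0$. Apply (4) to $v=2\operatorname{Re}\big(G(t/\ell)e^{i\theta}\big)$. This gives

$$\Lambda_E\le\frac{a_1}{b_1}=\frac{4\ell^{-1}\int_0^1|G'|^2+\ell^{-3}\int_0^1|G''|^2}{2\operatorname{Im}\int_0^1G'\overline G}. \tag{6}$$

For $G(s)=(e^{2\pi is}-1)^2$, we have

$$\int_0^1|G'|^2=32\pi^2,\qquad\int_0^1|G''|^2=320\pi^4,\qquad\operatorname{Im}\int_0^1G'\overline G=12\pi,$$

and the bound follows.

(ii) Multiply (6) by $\ell$ and let $\ell\to\infty$. Then let $G$ tend to $e^{2\pi is}-1$ in $H_0^1(0,1)$. We obtain $\limsup\ell\Lambda_E\le4\pi$.

Conversely, for any $w\in E$, the function $v_1$ vanishes at $0$ and $\ell$. Its Fourier series of period $\ell$ shows that

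$$|b_1|\le\frac\ell\pi\int_0^\ell|v_1'|^2dt\le\frac{\ell}{4\pi}\,a_1 .$$

With (5), this gives $\Lambda_E\ge4\pi/\ell$ for $\ell\ge\pi$.

Extension by zero shows that $\Lambda_K$ is nonincreasing in $\ell$, so it has a limit $\Lambda_*\ge\sqrt2$. Finally, take

$$v=\chi(t/\ell)\,\big(1+\cos(\theta+kt)\big),$$

where $k>0$ and $\chi\in C_c^\infty(0,1)$ is nonnegative and nonzero. Then $w\in K$. By (4), the quotient $\|w\|^2/\langle Lw,w\rangle$ tends to $k^{-1}+2k+k^3/2$ as $\ell\to\infty$. For $k=2/3$, this equals $161/54<3$. $\square$

**Remark 2.1.** The unsupported twisted annulus is the problem of Dean (Ref. 7), and its separation in the variables $(t,\theta)$ is classical. The absence of a term $|v_1|^2$ from $a_1$ is also the familiar reason why Rellich's inequality fails in the plane (Ref. 8). The first angular mode is locally a tilted plane. It can change its tilt at little cost in bending while the torque does work. A supported plate cannot tilt without also rising in the mode $m=0$, and that mode is expensive.

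For an arbitrary plate, let $M(\Omega)$ be the supremum of $\log(R_2/R_1)$ over all annuli

$$\{x\mid R_1<|x-p|<R_2\}\subset\Omega\qquad\text{with }p\notin\Omega.$$

Put $M(\Omega)=0$ if there is no such annulus, as happens when $\Omega$ is simply connected. A Lipschitz plate has finitely many holes, each of positive diameter, so $M(\Omega)<\infty$.

**Corollary 2.1.** Let $\Omega$ be a clamped plate with $M(\Omega)>14$. Then there exists $p\notin\overline\Omega$ such that

$$\Lambda_K(\pm\sigma_p)\ge\sqrt2,\qquad\Lambda_E(\pm\sigma_p)\le19/M(\Omega).$$

**Proof.** Every point outside $\Omega$ is a limit of points outside $\overline\Omega$. Hence $\Omega$ contains an annulus with center $p\notin\overline\Omega$ and modulus $\ell=\log(R_2/R_1)>14$ as close to $M(\Omega)$ as we wish. The expressions in (4) are invariant under translation in $t$. The test function of Theorem 2.1(i), extended by zero, thus gives $\Lambda_E(\pm\sigma_p)\le18.9/\ell$. The other bound is Lemma 2.1. $\square$

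When part of the edge is simply supported, no hole is needed.

**Theorem 2.2.** Let $\ell\ge10$ be an integer, and put $\mu=1+1/\ell$ and $\varphi=\mu(\theta+t/\ell)$. Let $\Omega$ be the simply connected plate

$$0<t<\ell,\qquad0<\varphi<2\pi,$$

clamped on its two circular edges and simply supported on its two spiral edges. Then

$$\Lambda_E(\sigma_p)\le c/\ell,\qquad\Lambda_K(\pm\sigma_p)\ge1/c .$$

**Proof.** Take $p=0$. Each circular section of $\Omega$ has angle $2\pi/\mu<2\pi$, so $\Omega$ is an annulus from which a thin spiral strip has been removed.

Let $g(t)=\sin^2(\pi t/\ell)$ and $v=g(t)\sin\varphi$. Then $w=rv\in E$, and (3) gives

$$\langle Lw,w\rangle=\frac{2\pi\mu}{\ell}\int_0^\ell g^2\,dt=\frac{3\pi\mu}4 .$$

The functions $v_t$, $v_{tt}$, $v_{t\theta}$, and $v_{\theta\theta}+v=(1-\mu^2)v$ are all bounded by $c/\ell$. By (2), $\|w\|^2\le c/\ell$. This proves the first bound.

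Since $|\sigma_p\xi\cdot\xi|\le|\xi|^2/r^2$, the second bound will follow from

$$\int_\Omega\frac{|\nabla w|^2}{r^2}\le c\int_\Omega|D^2w|^2,\qquad w\in K. \tag{7}$$

Cut $\Omega$ into the pieces $j<t<j+1$. Each is the image of the first piece $\Omega_0$ under a rotation and a dilation about $0$, and the two sides of (7) scale alike. It therefore suffices to prove (7) on $\Omega_0$, for nonnegative $w\in H^2(\Omega_0)$ vanishing on the spiral edges.

Put $\eta=\|D^2w\|_{L^2(\Omega_0)}$. In the coordinates $(t,\varphi)$, the piece $\Omega_0$ is a fixed rectangle. The coordinate map has bounded first and second derivatives and a Jacobian bounded away from zero, uniformly in $\ell$. Apply Poincaré's inequality on the rectangle, first to $\nabla w$ and then to $w$ minus a linear function, and then apply Sobolev's embedding. We obtain an affine function $A(x)=\alpha_0+\alpha_1x_1+\alpha_2x_2$ such that

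$$\max_{\overline{\Omega}_0}|w-A|+\|\nabla w-\nabla A\|_{L^2(\Omega_0)}\le c\eta. \tag{8}$$

The function $w$ vanishes at the points $(1,0)$ and $e\,(\cos(1/\ell),-\sin(1/\ell))$. Evaluating (8) there, we find

$$\max\{|\alpha_0|,|\alpha_1|\}\le2|\alpha_2|/\ell+c\eta .$$

The points $(0,\pm2)$ lie in $\Omega_0$, and $w\ge0$ at both. Hence $2|\alpha_2|\le\alpha_0+c\eta$. Since $\ell\ge10$, these two inequalities give $|\nabla A|\le c\eta$. Now (7) follows from (8). $\square$

## 3. Upper Bounds for Clamped Plates

In this section the plate is clamped. We write $M=M(\Omega)$, $F=\mathbb R^2\setminus\Omega$, and $d(x)=\operatorname{dist}(x,F)$.

We use the hyperbolic metric of $\Omega$, of curvature $-1$. Its density $\varrho$ is smooth and positive and satisfies $\Delta\log\varrho=\varrho^2$. By the Schwarz–Pick lemma, $\varrho$ is at least the hyperbolic density of $\mathbb R^2\setminus\{a,b\}$ whenever $a,b$ are distinct points of $F$. We also use Osgood's inequality (Ref. 9),

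$$|\nabla\log\varrho|\le2/d\quad\text{in }\Omega .$$

**Lemma 3.1.** For every $u\in C_c^\infty(\Omega)$,

$$\|u/d\|_2\le c\,(1+M)\,\|\nabla u\|_2,\qquad\|u/d^2\|_2\le\|\nabla u/d\|_2 .$$

**Proof.** Put $I=\int_\Omega|u||\nabla u|/d$. Integration by parts and Osgood's inequality give

$$\int_\Omega u^2\varrho^2=-\int_\Omega\nabla(u^2)\cdot\nabla\log\varrho\le4I .$$

Let $\Theta$ be the set of $x\in\Omega$ for which $F\cap\overline B(x,100\,d(x))$ has diameter at least $d(x)/100$. For $x\in\Theta$, choose $a,b$ in that intersection with $|a-b|\ge d(x)/100$. In complex notation, $(x-a)/(b-a)$ lies in a fixed compact subset of $\mathbb C\setminus\{0,1\}$, and $|a-b|\le200\,d(x)$. Comparison with $\mathbb C\setminus\{a,b\}$ gives $1/d(x)\le c\varrho(x)$. Therefore,

$$\int_\Theta u^2/d^2\le cI. \tag{9}$$

We now cover the rest of $\Omega$ by disjoint annuli. For a nonempty bounded set $Z\subset F$, put

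$$\delta_Z=\operatorname{diam}Z,\qquad R_Z=\operatorname{dist}(Z,F\setminus Z).$$

Call $Z$ an *island* if $R_Z>100\,\delta_Z$. Then $\delta_Z>0$, because $F$ has no isolated points. Fix $a_Z\in Z$ and write $r=|x-a_Z|$. The annulus $\delta_Z<r<R_Z$ lies in $\Omega$, so $\log(R_Z/\delta_Z)\le M$. Define

$$U_Z=\{4\delta_Z<r<R_Z/4\},\qquad U_Z'=\{4\delta_Z<r<8\delta_Z\}\subset U_Z .$$

Let $x\in U_Z$. The points of $Z$ are at distance between $3r/4$ and $5r/4$ from $x$, and the other points of $F$ are at distance more than $3r$. Hence

$$3r/4\le d(x)\le r,\qquad Z=F\cap B(x,2d(x)).$$

Thus $x$ determines $Z$, and the annuli $U_Z$ are pairwise disjoint. If $x\in U_Z'$, then $\delta_Z\ge d(x)/8$; so $U_Z'\subset\Theta$.

Next, let $x\in\Omega\setminus\Theta$ and $Z=F\cap\overline B(x,100\,d(x))$. Then $\delta_Z<d(x)/100$, and all points of $Z$ are at distance between $d(x)$ and $1.01\,d(x)$ from $x$. It follows that $R_Z\ge98\,d(x)$. So $Z$ is an island and $x\in U_Z$.

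On $U_Z$, the variable $t=\log r$ ranges over an interval $(t_0,t_1)$ of length at most $M$, and

$$u^2(t,\theta)\le\frac1{\log2}\int_{t_0}^{t_0+\log2}u^2(s,\theta)\,ds+\int_{t_0}^{t_1}|\partial_s(u^2)(s,\theta)|\,ds .$$

Integrating in $t$ and $\theta$, and using $3r/4\le d\le r$, we obtain

$$\int_{U_Z}\frac{u^2}{d^2}\le cM\left[\int_{U_Z'}\frac{u^2}{d^2}+\int_{U_Z}\frac{|u||\nabla u|}{d}\right].$$

Sum over the islands and use (9). This gives

$$\|u/d\|_2^2\le c(1+M)I\le c(1+M)\|u/d\|_2\|\nabla u\|_2,$$

which is the first assertion.

For the second, note that $-\log d=\max_{a\in F}(-\log|x-a|)$ is subharmonic and locally Lipschitz in $\Omega$, and that $|\nabla d|=1$ a.e. Testing with $u^2/d^2\ge0$, we get

$$0\ge\int_\Omega\nabla(-\log d)\cdot\nabla\frac{u^2}{d^2}=2\int_\Omega\frac{u^2}{d^4}-2\int_\Omega\frac{u\,\nabla u\cdot\nabla d}{d^3}.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

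**Remark 3.1.** Avkhadiev (Ref. 10) proved the second inequality, and also the first with a constant of order $(1+M)^2$. The use of the hyperbolic metric follows his argument, and the comparison with twice-punctured planes goes back to Beardon and Pommerenke (Ref. 11). We treat the annuli separately because we need linear dependence on $M$.

**Lemma 3.2.** Let $\sigma$ be an equilibrium field such that $|\langle Lv,v\rangle|\le\beta\|v\|^2$ for all $v\in K$. Let $B$ be a disc such that the concentric disc $3B$ has its closure in $\Omega$. Then

$$|\langle Lw,\psi\rangle|\le c\beta\,\|D^2w\|_{L^2(2B)}\,\|\psi\|$$

for all $w\in C_c^\infty(\Omega)$ and $\psi\in C_c^\infty(B)$.

**Proof.** Apply the hypothesis to $u$, $v$, and $u+v$, where $u,v$ are unit vectors of $K$. By homogeneity, we get

$$|\langle Lu,v\rangle|\le3\beta\|u\|\|v\|,\qquad u,v\in K .$$

Let $R$ be the radius of $B$. Choose a nonnegative $\chi\in C_c^\infty(3B)$ with $\chi=1$ on $2B$ and $\|\chi\|\le c/R$. For $\phi\in C_c^\infty(2B)$, Sobolev's inequality shows that $s=\max|\phi|$ is at most $cR\|\phi\|$. Thus

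$$\phi=(\phi+s\chi)-s\chi$$

is a difference of two elements of $K$, each of norm at most $c\|\phi\|$. Consequently,

$$|\langle L\phi,\psi\rangle|\le c\beta\|\phi\|\|\psi\|,\qquad\phi,\psi\in C_c^\infty(2B). \tag{10}$$

Let $A$ be the affine function for which $w-A$ and $\nabla(w-A)$ have mean zero on $2B$. Let $\zeta\in C_c^\infty(2B)$ be a standard cutoff function equal to $1$ on $B$, and put $\phi=\zeta(w-A)$. Poincaré's inequality gives $\|\phi\|\le c\|D^2w\|_{L^2(2B)}$.

Since $\nabla A$ is constant and $\operatorname{div}\sigma=0$, we have $\int\sigma\nabla A\cdot\nabla\psi=0$. As $\psi$ is supported in $B$, it follows that $\langle Lw,\psi\rangle=\langle L\phi,\psi\rangle$. Now apply (10). $\square$

**Theorem 3.1.** For every clamped plate $\Omega$ and every equilibrium field $\sigma$,

$$\min\{\Lambda_K(\sigma),\Lambda_K(-\sigma)\}\le c\,(1+M(\Omega))\,\min\{\Lambda_E(\sigma),\Lambda_E(-\sigma)\}. \tag{11}$$

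**Proof.** Let $\beta$ be the reciprocal of the left-hand side. Then the hypothesis of Lemma 3.2 holds.

Take a Whitney covering of $\Omega$ by discs $B_j=B(x_j,R_j)$ with $R_j=d(x_j)/10$. The covering is locally finite, and the overlap of the discs $3B_j$ is bounded by an absolute constant. Take a partition of unity $\chi_j\in C_c^\infty(B_j)$ with $|D^k\chi_j|\le cR_j^{-k}$ for $k\le2$.

Let $w\in C_c^\infty(\Omega)$. Since $d$ is comparable to $R_j$ on $B_j$,

$$\Big(\sum_j\|\chi_jw\|^2\Big)^{1/2}\le c\big(\|D^2w\|_2+\|\nabla w/d\|_2+\|w/d^2\|_2\big)\le c(1+M)\|w\| .$$

In the last step, we applied the second inequality of Lemma 3.1 to $w$, and the first to the two partial derivatives of $w$. By Lemma 3.2 and the Cauchy–Schwarz inequality,

$$|\langle Lw,w\rangle|\le\sum_j|\langle Lw,\chi_jw\rangle|\le c\beta\sum_j\|D^2w\|_{L^2(2B_j)}\|\chi_jw\|\le c\beta(1+M)\|w\|^2 .$$

This extends to $E$ by density and proves (11). $\square$

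**Corollary 3.1.** For a clamped plate $\Omega$, let $\Gamma(\Omega)$ be the least number that can replace $c(1+M(\Omega))$ in (11) for all equilibrium fields. Then

$$\max\{1,\ M(\Omega)/14\}\le\Gamma(\Omega)\le c\,(1+M(\Omega)).$$

In particular, $\Gamma$ is bounded by an absolute constant on simply connected clamped plates.

**Proof.** The upper bound is Theorem 3.1. The lower bound follows from $\Lambda_E\le\Lambda_K$ and Corollary 2.1, since $\sqrt2/19>1/14$. $\square$

**Remark 3.2.** The use of a Whitney covering and Hardy's inequality to split a Sobolev function into nonnegative parts is due to Ancona (Ref. 12). Splitting both arguments of $\langle Lw,w\rangle$ in this way would give the factor $(1+M)^2$. The equilibrium equation saves one power. Theorem 2.2 shows that clamping cannot be omitted from Theorem 3.1.

For uniform stress, neither the holes nor the sense of the load affect the order of the ratio.

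**Theorem 3.2.** For every clamped plate and every constant symmetric matrix $\sigma$, we have $\Lambda_K\le c\,\Lambda_E$.

**Proof.** In this proof, $(x,y)$ are Cartesian coordinates, and all rectangles have sides parallel to the axes. If $\sigma$ is negative semidefinite, both loads are infinite. Otherwise, after a rotation and a rescaling of $\sigma$,

$$\langle Lw,w\rangle=\int(w_x^2-m\,w_y^2),\qquad m\ge-1 .$$

We first claim that there is an absolute constant $c_0$ such that

$$\int|\nabla u|^2\le c_0\int|D^2u|^2,\qquad\int u_x^2\le c_0\int(u_{xx}^2+u_y^2), \tag{12}$$

whenever $u\in C_c^\infty(\mathbb R^2)$ has a zero in every closed unit square. By tiling the plane, it suffices to prove both inequalities on $S=(0,4)^2$. Choose zeros of $u$ in the lower left, lower right, and upper left unit squares of $\overline S$. They span a triangle of area at least $3/2$, and the abscissas of the first two differ by at least $2$.

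As in (8), there is an affine function $A$ with

$$\max_{\overline S}|u-A|+\|\nabla u-\nabla A\|_{L^2(S)}\le c\|D^2u\|_{L^2(S)}.$$

The three zeros give $|\nabla A|\le c\|D^2u\|_{L^2(S)}$. This proves the first inequality.

For the second, put $\eta=\|u_{xx}\|_{L^2(S)}+\|u_y\|_{L^2(S)}$. Let $A_y$ be the orthogonal projection of $u(\cdot,y)$ onto the affine functions in $L^2(0,4)$. The coefficients of $A_y-A_0$ are bounded by $c\eta$. The function $u-A_y$ has norm at most $c\eta$ in

$$L^2\big(0,4;H^2(0,4)\big)\cap H^1\big(0,4;L^2(0,4)\big),$$

and this space embeds continuously in $C([0,4];H^1(0,4))$ (Ref. 13, Chapter 1, Theorem 3.1). Hence

$$\max_{\overline S}|u-A_0|+\|u_x-A_0'\|_{L^2(S)}\le c\eta .$$

The first two zeros give $|A_0'|\le c\eta$, and (12) is proved.

Put $s=1$ if $m\le c_0$, and $s=(m/c_0)^{1/2}$ otherwise. Let $h$ be the supremum of the widths of closed rectangles in $\Omega$ whose height is $s$ times their width. For $w\in C_c^\infty(\Omega)$, the function $u(x,y)=w(2hx,2shy)$ has a zero in every closed unit square. Use the first inequality of (12) if $m\le c_0$, and the second otherwise. In both cases, $\langle Lw,w\rangle\le4c_0h^2\|w\|^2$. Therefore,

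$$\Lambda_E\ge1/(4c_0h^2).$$

Now fix nonzero nonnegative functions $\phi,\psi\in C_c^\infty(0,1)$ such that

$$\|\phi'\|_2^2\,\|\psi\|_2^2\ge2c_0\,\|\phi\|_2^2\,\|\psi'\|_2^2 .$$

A translate of $v(x,y)=\phi(2x/h)\,\psi(2y/(sh))$ belongs to $K$. Since $m\le c_0s^2$, we have $\langle Lv,v\rangle\ge\frac12\int v_x^2$. Since $s\ge1$, we have $\|v\|^2\le ch^{-2}\int v_x^2$. Thus $\Lambda_K\le c/h^2$, and the theorem follows. $\square$

**Remark 3.3.** Theorem 3.1 gives $\Lambda_K(\sigma)\le c(1+M)\Lambda_E(\sigma)$ whenever $\Lambda_K(\sigma)\le\Lambda_K(-\sigma)$. This covers at least one sense of every load, and it covers every positive semidefinite field. Theorem 3.2 covers both senses of a uniform load. We have not proved the bound for the remaining sense of a general nonuniform load.

## 4. Applications to the Complementarity Problem

We return to problem (1). We assume that $C$ is the Gâteaux derivative of a weakly sequentially lower semicontinuous functional $\Phi$ on $E$ such that

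$$\Phi(sw)=s^4\Phi(w)\quad(s\ge0),\qquad\Phi(w)>0\quad(w\ne0). \tag{13}$$

Then $C(sw)=s^3C(w)$ and $\langle w,C(w)\rangle=4\Phi(w)$. These are standard properties of the von Kármán nonlinearity of a clamped plate. They also hold for Berger's functional $\Phi(w)=\|\nabla w\|_2^4$, whose derivative is monotone.

Recall that $T$ is pseudo-monotone on $K$ if, for $u,v\in K$, the inequality $\langle v-u,T(u)\rangle\ge0$ implies $\langle v-u,T(v)\rangle\ge0$.

**Lemma 4.1.** Let $C$ be as above, and let $\lambda\ge0$.

(i) The point $w=0$ is the only solution of (1) if and only if $\lambda\le\Lambda_K$.

(ii) If the plate is clamped and $T_\lambda$ is pseudo-monotone on $K$, then $\lambda\le\Lambda_E$.

(iii) If $C$ is monotone and $\lambda\le\Lambda_E$, then $T_\lambda$ is monotone.

**Proof.** Put $Q=I-\lambda L$, where $I$ is the identity of $E$.

(i) The point $0$ solves (1), and every solution satisfies $\langle Qw,w\rangle+4\Phi(w)=0$. If $\lambda\le\Lambda_K$, the first term is nonnegative on $K$, so $w=0$.

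Let $\lambda>\Lambda_K$. Then $J(w)=\frac12\langle Qw,w\rangle+\Phi(w)$ takes a negative value on $K$. We show that $\{w\in K\mid J(w)\le0\}$ is bounded. Otherwise it contains points $w_n$ with $\|w_n\|\to\infty$ such that $w_n/\|w_n\|$ converges weakly to some $z$. Compactness of $L$ gives $\lambda\langle Lz,z\rangle\ge1$, while

$$\Phi(z)\le\liminf\Phi(w_n)/\|w_n\|^4=0 .$$

This contradicts (13). By weak lower semicontinuity, $J$ attains a negative minimum on $K$, and a minimizer is a nonzero solution of (1).

(ii) Suppose that $\lambda>\Lambda_E$. Choose $h\in C_c^\infty(\Omega)$ with $\langle Qh,h\rangle<0$, and write $h=v-u$ with $u,v\in K$. Choose $\kappa$ such that

$$\langle Qv,h\rangle<\kappa<\langle Qu,h\rangle .$$

Take $s>0$ so large that $\delta=-\kappa/s$ satisfies $s+\delta>0$ and $\delta^2<\kappa-\langle Qv,h\rangle$. Let $z_n\in K$ be unit vectors with pairwise disjoint supports. They converge weakly to $0$, so $Lz_n\to0$. The points $u_n=u+sz_n$ and $v_n=v+(s+\delta)z_n$ lie in $K$, and

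$$\langle v_n-u_n,Qu_n\rangle\to\langle Qu,h\rangle-\kappa>0,$$

$$\langle v_n-u_n,Qv_n\rangle\to\langle Qv,h\rangle-\kappa+\delta^2<0 .$$

Fix a large $n$. Since $T_\lambda(\varepsilon w)=\varepsilon Qw+\varepsilon^3C(w)$, the pair $\varepsilon u_n,\varepsilon v_n$ violates pseudo-monotonicity for small $\varepsilon>0$.

(iii) In this case $Q$ is positive semidefinite, so $T_\lambda$ is a sum of two monotone mappings. $\square$

**Remark 4.1.** Part (i) is the familiar variational description of the unilateral critical load; compare Refs. 2 and 3. For a clamped plate, the dissipativity of $L$ assumed in Ref. 1, Theorem 4.3 means that $\Lambda_E=\infty$. Parts (ii) and (iii) show that, for a clamped plate with monotone $C$, the mapping $T_\lambda$ is pseudo-monotone exactly when $\lambda\le\Lambda_E$.

Combining Lemma 4.1 with the results of Sections 2 and 3, we obtain the following answer to the question of the Introduction.

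**Theorem 4.1.** Let $C$ be as above.

(i) For every $N>1$, there is a clamped annular plate under a smooth edge load, both independent of $C$, with the following properties. Problem (1) has a unique solution for all $\lambda\le\sqrt2$, and $T_\lambda$ is not pseudo-monotone on $K$ for any $\lambda>\sqrt2/N$.

(ii) Let $\Omega$ be a clamped plate, and let $\sigma$ be an equilibrium field with $\Lambda_K(\sigma)\le\Lambda_K(-\sigma)$. Then (1) has a nonzero solution whenever $\lambda>c(1+M(\Omega))\Lambda_E$.

(iii) Let $\Omega$ be a clamped plate, and let $\sigma$ be constant. Then (1) has a nonzero solution whenever $\lambda>c\Lambda_E$.

**Proof.** For (i), take $\ell$ in Theorem 2.1 so large that $\Lambda_E\le\sqrt2/N$, and apply Lemma 4.1(i) and (ii). Parts (ii) and (iii) follow from Lemma 4.1(i) together with Theorems 3.1 and 3.2, respectively. $\square$

**Remark 4.2.** In the annular example, monotonicity fails in arbitrarily many directions. Fix $\lambda\in(0,\sqrt2]$, and choose $\ell_0$ so that the upper bound in Theorem 2.1(i), with $\ell=\ell_0$, is less than $\lambda$. An annulus of modulus $\ell$ contains $\lfloor\ell/\ell_0\rfloor$ disjoint concentric annuli of modulus $\ell_0$. Each of them supports a function $w$ with $\langle w-\lambda Lw,w\rangle<0$. Hence $I-\lambda L$ has at least $\lfloor\ell/\ell_0\rfloor$ negative eigenvalues, counted with multiplicity, although the flat state is the only equilibrium of the supported plate.
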